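\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{hyperref,amsthm}

\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Note On Vector and Matrix Valued Nonlinear Regression Under L2 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear regression models whose L2 loss is convex in the parameters. For bounded scalar targets, a square root transform is known to give such a model. We classify the scalar models, and show that this transform also works for vectors of any length with the same target bound. When it acts on the singular values of $r\times r$ matrices, the largest admissible bound shrinks by the factor $\frac1\pi\ln r+O(1)$. We construct a smoothed transform, of optimal growth order, whose target bound does not depend on the matrix size. We also find the sharp trade-off between the smoothing and the target bound.
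\end{abstract}

\section{Introduction}

A common way to build a nonlinear regression model is to pass a linear prediction through a fixed transform and to fit the weights by least squares \cite{bates}. The added flexibility usually costs the convexity of the objective. Even for a single logistic unit, the number of local minima can be exponential in the dimension \cite{auer}.

One remedy is to replace the square loss by a loss matched to the transform \cite{helmbold}. Another is to keep the loss and design the transform. For class probability estimation, the smooth invertible links that give a convex loss are characterized by differential inequalities in \cite{reid,reidsun}. For regression, Gokcesu and Gokcesu \cite{gokcesu} consider
\begin{align}
g_0(z)=\sign(z)\big(\sqrt{1+\abs{z}}-1\big),\label{eq:g0}
\end{align}
and prove that $(Yg_0(\alpha z)-y)^2$ is convex in $z$ whenever $\abs{y}\leq Y$ and $\alpha>0$.

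Many targets are vectors or matrices, such as displacements, covariances and channel responses. A scalar model can be applied to each entry, but the fit then depends on the chosen coordinates. The coordinate-free extension applies the transform to the length of a vector or to the singular values of a matrix \cite{hawkins}. Its convexity does not follow from the scalar result, because the singular vectors move with the weights.

Such effects are well studied in operator theory. The Lipschitz constant of the matrix absolute value is logarithmic in the size \cite{davies}, and its operator modulus of continuity carries an iterated logarithm \cite{aleksandrov}. The underlying obstruction is triangular truncation, whose norm is asymptotic to $\frac1\pi\ln r$ in size $r$ \cite{angelos,mathias}. Closest to our problem, Coine et al.\ \cite{coine} show that the second derivative of the matrix function $u\abs{u}$ has no dimension-free bound from the Frobenius norm to the nuclear norm; see also \cite{caspers}. This function is the quadratic term of \eqref{eq:g0}, which suggests that $g_0$ fails for large matrices. A positive result needs more than a bound on the second derivative, since the curvature available in the square loss decays as the prediction grows.

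We extend the result of \cite{gokcesu} to all output sizes and find the cost of doing so. We first classify the scalar models without assuming any smoothness or structure, and show that $g_0$ has the slowest growth among them. Next, we show that $g_0$ keeps its target bound for vectors. Finally, we treat $m\times n$ matrices with $r=\min\{m,n\}$. Among all odd transforms within $\eps\in[0,1]$ of $g_0$, the best possible bound on the operator norm of the targets has reciprocal
\begin{align*}
\frac1\pi\ln\min\{r,\ln(e/\eps)\}+O(1),
\end{align*}
and an explicit transform $g_\eps$ attains this. For $\eps=1$, the bound is at least $1/10$ in every size. These results are collected in Theorem~\ref{thm:main}, whose case $m=n=1$, $\eps=0$ contains the result of \cite{gokcesu}.

\section{Preliminaries}

We have the targets $T_1,\ldots,T_N\in\R^{m\times n}$, and we set $r=\min\{m,n\}$. The features of the $i$th sample define a linear map $\bs{w}\mapsto Z_i(\bs{w})\in\R^{m\times n}$, which is $\bs{w}^T\bs{x}_i$ in the scalar case. We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes absolute constants, which may change from line to line.

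An odd function $g:\R\to\R$ acts on a matrix through its singular value decomposition, i.e.,
\begin{align}
g\Big(\sum_j\sigma_j\bs{p}_j\bs{q}_j^T\Big)=\sum_jg(\sigma_j)\bs{p}_j\bs{q}_j^T.
\end{align}
This is the only extension that acts entrywise on diagonal matrices and commutes with orthogonal changes of basis on both sides. On symmetric matrices, it applies $g$ to the eigenvalues.

\begin{definition}
The target radius $\rho_{m,n}(g)$ is the supremum of the $Y\geq0$ such that $Z\mapsto\norm{g(Z)-T}_F^2$ is convex on $\R^{m\times n}$ for every $\norm{T}\leq Y$. It is $0$ if there is no such $Y$.
\end{definition}

\begin{proposition}\label{prop:w}
Let $0<\rho\leq\rho_{m,n}(g)$ be finite and let $\alpha,Y>0$. If $\norm{T_i}\leq Y$ for all $i$, then
\begin{align}
L(\bs{w})=\sum_{i=1}^N\Big\|\frac{Y}{\rho}g(\alpha Z_i(\bs{w}))-T_i\Big\|_F^2
\end{align}
is convex in $\bs{w}$.
\begin{proof}
Pointwise limits preserve convexity, so all targets of norm at most $\rho$ are admissible. The $i$th term is a multiple of the loss for the target $\rho T_i/Y$, composed with a linear map.
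\end{proof}
\end{proposition}

When $U(t)=g(Z+tH)$ is smooth, half of the second derivative of the loss in $t$ is
\begin{align}
\norm{U'}_F^2+\langle U-T,U''\rangle.\label{eq:hess}
\end{align}
By duality, this is nonnegative for all $\norm{T}\leq Y$ if and only if
\begin{align}
Y\norm{U''}_*\leq\norm{U'}_F^2+\langle U,U''\rangle.\label{eq:crit}
\end{align}
It suffices to prove \eqref{eq:crit} for symmetric $Z,H$, where $Z$ has at most $2r+1$ distinct eigenvalues. Indeed, the linear map
\begin{align}
Z\mapsto\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}\label{eq:dil}
\end{align}
produces such matrices, commutes with $g$, preserves the operator norm and doubles the squared Frobenius norm.

\begin{definition}
For $0\leq\eps\leq1$, the transform $g_\eps$ is the inverse of the odd increasing bijection
\begin{align}
\psi_\eps(u)=2u+u\sqrt{u^2+\eps^2}.
\end{align}
\end{definition}

For $\eps=0$, this is \eqref{eq:g0}. On $u\geq0$, we have $0\leq\psi_\eps-\psi_0\leq\eps^2/2$ and $\psi_0'=2+2u$. Hence,
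\begin{align}
0\leq g_0(z)-g_\eps(z)\leq\frac{\eps^2}{4+4g_\eps(z)},&&z\geq0.\label{eq:close}
\end{align}
For $\eps>0$, the function $g_\eps$ is real analytic. It is therefore smooth on symmetric matrices, and on all matrices by \eqref{eq:dil}.

We will estimate $\norm{U''}_*$ with Schur multipliers.

\begin{definition}
For a kernel $K(a,b)$ on a product of two sets, $\norm{K}_\circ$ is the least constant such that
\begin{align*}
\norm{[K(a_i,b_j)X_{ij}]}_*\leq\norm{K}_\circ\norm{X}_*
\end{align*}
for all finite lists $(a_i)$, $(b_j)$ and all complex matrices $X$.
\end{definition}

This norm is subadditive over sums and integrals, and submultiplicative over pointwise products. It does not increase under transposition, restriction, extension by zero, or substitution in each variable separately. We also use the classical factorization bound \cite[Theorem 1]{coine}: for Hilbert space valued functions $f$ and $h$,
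\begin{align}
\norm{\langle f(a),h(b)\rangle}_\circ\leq\sup_a\norm{f(a)}\sup_b\norm{h(b)}.\label{eq:fact}
\end{align}
The next two lemmas are of a standard kind. The spectral computation in the second follows \cite{mathias}.

\begin{lemma}\label{lem:ker}
For $\lambda,\mu>0$, we have
\begin{align}
\Big\|\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}\Big\|_\circ\leq1,\quad
\Big\|\frac{2\lambda^{3/2}\mu^{1/2}}{(\lambda+\mu)^2}\Big\|_\circ\leq\frac1{\sqrt2}.\label{eq:ker}
\end{align}
For $a,b\in\R$, we have
\begin{align*}
\norm{\sech\tfrac{a+b}2}_\circ\leq1,\quad\norm{\tanh\tfrac{a+b}2\sech\tfrac{a+b}2}_\circ\leq\sqrt2.
\end{align*}
For $\lambda,\mu\in[0,1]$, we have $\norm{1-\lambda\mu}_\circ\leq2/\sqrt3$.
\begin{proof}
For \eqref{eq:ker}, apply \eqref{eq:fact} in $L^2((0,\infty),dt)$ with $h(\mu)=\sqrt{2\mu}e^{-t\mu}$, and with $f(\lambda)=h(\lambda)$ or $f(\lambda)=t\lambda h(\lambda)$. The substitution $\lambda=e^a$, $\mu=e^{-b}$ gives the next two bounds, since $\tanh\frac{a+b}2=\frac{\lambda-\mu}{\lambda+\mu}$. Finally, let $\bs{e}_\vartheta=(\cos\vartheta,\sin\vartheta)$. The vectors $\lambda\bs{e}_0+(1-\lambda)\bs{e}_{\pi/3}$ and $\mu\bs{e}_{\pi/2}+(1-\mu)\bs{e}_{\pi/6}$ have length at most $1$ and inner product $\frac{\sqrt3}2(1-\lambda\mu)$.
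\end{proof}
\end{lemma}

\begin{lemma}\label{lem:tanh}
If $b\in\R$ and $a$ ranges over a set on which $\lfloor a\rfloor$ takes at most $k$ values, then
\begin{align}
\norm{\tanh\tfrac{a+b}2}_\circ\leq\tfrac2\pi\ln k+C.\label{eq:tup}
\end{align}
Moreover,
\begin{align}
\tfrac1k\big\|[\tanh\tfrac{i-j}2]_{i,j=1}^k\big\|_*\geq\tfrac2\pi\ln k-C.\label{eq:tlow}
\end{align}
\begin{proof}
Let $I_j$ be the indicator of $\lfloor a\rfloor+\lfloor b\rfloor=j$. It is an inner product of basis vectors, so $\norm{I_j}_\circ\leq1$. We have
\begin{align}
\tanh x=1-e^{-x}\sech x=-1+e^x\sech x.\label{eq:tid}
\end{align}
On the support of $I_j$, the sum $a+b$ equals $j$ plus the two fractional parts. Hence $(\tanh\frac{a+b}2-1)I_j$ has norm at most $e^{-j/2}$ for $j\geq0$, and $(\tanh\frac{a+b}2+1)I_j$ has norm at most $e^{1+j/2}$ for $j<0$. Summing over $j$ gives
\begin{align}
\norm{\tanh\tfrac{a+b}2-\sign(\lfloor a\rfloor+\lfloor b\rfloor)}_\circ\leq C.\label{eq:round}
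\end{align}

Let $\Sigma_k=[\sign(i-j)]_{i,j=1}^k$. By a geometric sum, each root $\zeta$ of $\zeta^k=-1$ gives an eigenvector $(\zeta^j/\sqrt k)_j$ with eigenvalue $(\zeta+1)/(\zeta-1)$. These vectors are orthonormal. The spectral decomposition and \eqref{eq:fact} give $\norm{\Sigma_k}_*=k\Gamma_k$ and $\norm{\Sigma_k}_\circ\leq\Gamma_k$, where
\begin{align*}
\Gamma_k=\frac1k\sum_{l=1}^k\Big|\cot\frac{(2l-1)\pi}{2k}\Big|=\frac2\pi\ln k+O(1).
\end{align*}
Here we used $\cot x=1/x+O(1)$ on $(0,\pi/2]$.

If $\lfloor a\rfloor$ takes at most $k$ values, the sign kernel in \eqref{eq:round} arises from $\Sigma_{2k+1}$ by deleting and repeating rows and columns. This proves \eqref{eq:tup}. For \eqref{eq:tlow}, apply \eqref{eq:round} with $a=i$, $b=-j$ to the all-ones matrix, whose nuclear norm is $k$.
\end{proof}
\end{lemma}

\section{Convex Scalar Models for Square Loss}

We begin with one output and normalize $Y=1$. For a fixed feature vector, we let the estimate be an arbitrary function $F(\bs{w})$ of the weights, such as the output of a deep network. For smooth links and $\abs{u}<1$, the monotonicity condition below is that of Reid and Williamson \cite{reid}. Here, the regularity, the invertibility and the form $g(\bs{a}^T\bs{w}+b)$ are all derived. The use of level sets is familiar from property elicitation \cite{lambert}.

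\begin{theorem}\label{thm:scalar}
Let $F:\R^d\to\R$ be nonconstant and take some value in $(-1,1)$. Then $(F-y)^2$ is convex for all $\abs{y}\leq1$ if and only if $F(\bs{w})=g(\bs{a}^T\bs{w}+b)$, where $g$ is an increasing bijection of $\R$ with
\begin{align}
g^{-1}(u)=\int_0^u\frac{dt}{\varphi(t)}\label{eq:phi}
\end{align}
for some $\varphi>0$ such that $(u+1)\varphi(u)$ and $(u-1)\varphi(u)$ are nondecreasing. Every such $g$ satisfies
\begin{align}
\abs{g(z)}\geq\abs{g_0(2g'(0)z)},&&\forall z.\label{eq:ext}
\end{align}
\begin{proof}
Let $P=(F+1)^2$ and $M=(F-1)^2$. Up to an additive constant, each $(F-y)^2$ is a convex combination of these, so only $P$ and $M$ matter.

Suppose both are convex. Then $F=(P-M)/4$ is locally Lipschitz and has one-sided derivatives along lines. Let $f(t)$ be its restriction to a line, with $\abs{f(t_0)}<1$. At $t_0$, the convexity of $P$ gives $f'_-\leq f'_+$ and that of $M$ gives the reverse. Thus $f'(t_0)$ exists.

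If $f'(t_0)=0$, then $t_0$ minimizes both $P$ and $M$ on the line. By continuity, $f\geq f(t_0)$ and $f\leq f(t_0)$, so $f$ is constant. If $f'(t_0)>0$, then $P$ has slope at least $P'(t_0)>0$ to the right of $t_0$, where $f=\sqrt P-1$. Likewise, $M$ has slope at most $M'(t_0)<0$ to the left, where $f=1-\sqrt M$. Hence $f$ is an increasing, locally bi-Lipschitz bijection of $\R$. The case $f'(t_0)<0$ is symmetric.

Since $F$ is nonconstant, it is therefore onto. Its zero set contains the line through any two of its points, and disconnects $\R^d$. It is thus a hyperplane $\bs{a}^T\bs{w}+b=0$. The finite convex function $F^2$ vanishes there, so it is bounded above, and hence constant, on each parallel hyperplane. By continuity, $F=g(\bs{a}^T\bs{w}+b)$, and we choose the signs so that $g$ increases. Set $\varphi(u)=g'_+(g^{-1}(u))$. Then \eqref{eq:phi} holds, and $2(u\pm1)\varphi(u)$ are the right derivatives of $(g\pm1)^2$ at $g^{-1}(u)$, which are nondecreasing.

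Conversely, \eqref{eq:phi} and a change of variables give
\begin{align*}
(g(z)\pm1)^2=1+2\int_0^z(g(t)\pm1)\varphi(g(t))\,dt.
\end{align*}
The integrands are nondecreasing, so both functions are convex.

Finally, take the $\varphi$ constructed above. Its monotonicity properties give $(1+\abs{u})\varphi(u)\geq\varphi(0)=g'(0)$. By \eqref{eq:phi}, $2g'(0)\abs{g^{-1}(u)}\leq\psi_0(\abs{u})$, which is \eqref{eq:ext}.
\end{proof}
\end{theorem}

\begin{remark}\label{rem:growth}
Equality holds in \eqref{eq:ext} for all $z$ exactly when $g(z)=g_0(\alpha z)$ with $\alpha>0$, i.e., for the transforms of \cite{gokcesu}. By restricting to a single matrix entry, every nonzero odd $g$ with $\rho_{m,n}(g)>0$ grows at least like a multiple of $\sqrt{\abs{z}}$. By \eqref{eq:close}, every $g_\eps$ has this slowest order of growth.
\end{remark}

\section{Convex Vector Models for Square Loss}

For $r=1$, the model is $\bs{z}\mapsto g(\norm{\bs{z}})\bs{z}/\norm{\bs{z}}$ and the targets lie in a Euclidean ball. The Hessian now couples the radial and tangential directions, but the target bound is unaffected.

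\begin{lemma}\label{lem:vec}
If $r=1$, then $\rho_{m,n}(g_\eps)=1$ for all $0\leq\eps\leq1$.
\begin{proof}
Write $g=g_\eps$, $\psi=\psi_\eps$ and $\bs{z}=t\bs{e}$, where $t>0$ and $\norm{\bs{e}}=1$. Let $u=g(t)$, $s=\sqrt{u^2+\eps^2}$, $\beta=u/s$ and $\kappa(t)=u/t=1/(2+s)$. At $u$, we have
\begin{align*}
\psi'&=2+s+u\beta\in[2+2u,2+2s],\\
\psi''&=3\beta-\beta^3\in[2\beta,2].
\end{align*}
Split the direction as $h_1\bs{e}+\bs{h}_\perp$ and the target as $y_1\bs{e}+\bs{y}_\perp$. The derivatives of the model $\kappa(\norm{\bs{z}})\bs{z}$ are
\begin{align*}
U'&=g'h_1\bs{e}+\kappa\bs{h}_\perp,\\
U''&=(g''h_1^2+\kappa'\norm{\bs{h}_\perp}^2)\bs{e}+2\kappa'h_1\bs{h}_\perp,
\end{align*}
where $g'=1/\psi'$, $g''=-\psi''/\psi'^3$ and $\kappa'=-\kappa^2\beta/\psi'$. Set $\xi=g'h_1$ and $\bs{\eta}=\kappa\bs{h}_\perp$. Then \eqref{eq:hess}, multiplied by $\psi'$, equals
\begin{align}
A\xi^2+B\norm{\bs{\eta}}^2+2\beta\kappa\psi'\xi\langle\bs{y}_\perp,\bs{\eta}\rangle,\label{eq:quad}
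\end{align}
with $A=\psi'-(u-y_1)\psi''$ and $B=2+s+y_1\beta$.

Let the target have norm at most $1$. Since $\psi'\geq(1+u)\psi''$, we have $A\geq2\beta(1+y_1)$. Also $B\geq1+s$, and
\begin{align*}
(\kappa\psi')^2\leq\frac{4(1+s)^2}{(2+s)^2}\leq1+s,\quad\norm{\bs{y}_\perp}^2\leq2(1+y_1).
\end{align*}
Hence $(\beta\kappa\psi')^2\norm{\bs{y}_\perp}^2\leq AB$, and \eqref{eq:quad} is nonnegative. For $\eps>0$, the Hessian is continuous at the origin, so the loss is convex. The case $\eps=0$ follows by a limit, using \eqref{eq:close}.

Conversely, $A\to2+2y_1$ as $u\to\infty$. Thus convexity fails in the radial direction when $y_1<-1$.
\end{proof}
\end{lemma}

\section{Convex Matrix Models for Square Loss}

Our aim is to find the largest $Y$ in \eqref{eq:crit}. Let $\eps>0$, let $Z,H$ be symmetric, and put $U=g_\eps(Z+tH)$ and $S=(U^2+\eps^2I)^{1/2}$. Then
\begin{align}
S^2=U^2+\eps^2I,\quad 2(Z+tH)=4U+US+SU.\label{eq:alg}
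\end{align}
We evaluate at $t=0$, in a basis where $U=\diag(u_i)$, and write $V=U'$. For real $u,v$, define
\begin{align*}
s_u=\sqrt{u^2+\eps^2},\quad p_u=1+s_u,\quad\tau(u,v)=\frac{u+v}{s_u+s_v}.
\end{align*}
The subscripts $i,j,k$ denote evaluation at $u_i,u_j,u_k$. In the coordinates $u=\eps\sinh a$ and $v=\eps\sinh b$, we have
\begin{align}
\tau=\tanh\tfrac{a+b}2,\quad1-\tau^2=\sech^2\tfrac{a+b}2.\label{eq:hyp}
\end{align}
Differentiating \eqref{eq:alg} gives $S'_{ij}=\tau_{ij}V_{ij}$ and
\begin{align*}
(s_i+s_j)S''_{ij}&=(u_i+u_j)U''_{ij}+2(V^2-S'^2)_{ij},\\
(4+s_i+s_j)U''_{ij}&=-(u_i+u_j)S''_{ij}-2(VS'+S'V)_{ij}.
\end{align*}
Eliminating $S''$, we obtain
\begin{align}
U''_{ij}=-\frac2{D_{ij}}\sum_kQ_{u_k}(u_i,u_j)V_{ik}V_{jk},\label{eq:U2}
\end{align}
where
\begin{align*}
D(u,v)&=2+\tfrac12(s_u+s_v)(1+\tau(u,v)^2),\\
Q_c(u,v)&=\tfrac12\big(\tau(u,c)+\tau(v,c)\big)+K_c(u,v),\\
K_c(u,v)&=\tfrac12\tau(u,v)\big(1-\tau(u,c)\tau(v,c)\big).
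\end{align*}

We first bound the right side of \eqref{eq:crit}. The expression $Q_c$ is affine in each of its three values of $\tau$, and equals $\pm1$ at the vertices of $[-1,1]^3$. Thus $\abs{Q_c}\leq1$. Moreover, $D_{ii}=2+s_i+u_i^2/s_i\geq2+2\abs{u_i}$. Hence,
\begin{align}
\norm{V}_F^2+\langle U,U''\rangle&\geq\sum_{i,k}\Big(1-\frac{\abs{u_i}}{1+\abs{u_i}}\Big)V_{ik}^2\nonumber\\
&\geq\sum_{i,k}\frac{V_{ik}^2}{p_i}=:\mathcal{E}.\label{eq:energy}
\end{align}

Next, we express the left side with the same weights. Let $\bs{h}_k=(V_{ik}/\sqrt{p_i})_i$, so that $\sum_k\norm{\bs{h}_k}^2=\mathcal{E}$. Define
\begin{align*}
R=\frac{2\sqrt{p_up_v}}{p_u+p_v},\quad\theta=\frac{s_u+s_v}{p_u+p_v},\quad E=\frac{\theta(1-\tau^2)}2,
\end{align*}
and $J=1/(1-E)$. We have $D=(p_u+p_v)(1-E)$. Splitting \eqref{eq:U2} over the middle index, as in \cite[Theorem 6]{coine}, gives
\begin{align}
U''=-\sum_k[(RJQ_{u_k})(u_i,u_j)]_{i,j}\circ\bs{h}_k\bs{h}_k^T,\label{eq:slice}
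\end{align}
where $\circ$ is the entrywise product.

\begin{lemma}\label{lem:RJ}
We have $\norm{R}_\circ\leq1$, $\norm{J}_\circ\leq(1-1/\sqrt3)^{-1}$ and $\norm{(J-1)\tau}_\circ\leq C$. On any product of two sets of reals,
\begin{align}
\norm{R\tau}_\circ\leq\sqrt2\Big(1+\frac2{\inf s_u+\inf s_v}\Big).\label{eq:Rtau}
\end{align}
\begin{proof}
We use Lemma~\ref{lem:ker} throughout. The bound on $R$ is \eqref{eq:ker}. Since
\begin{align*}
\theta=\int_0^\infty2e^{-2t}\big(1-e^{-ts_u}e^{-ts_v}\big)dt,
\end{align*}
we have $\norm{\theta}_\circ\leq2/\sqrt3$. By \eqref{eq:hyp}, $\norm{E}_\circ\leq1/\sqrt3$ and $\norm{E\tau}_\circ\leq\sqrt{2/3}$. The identities $J=\sum_{l\geq0}E^l$ and $J-1=JE$ give the two claims on $J$. Lastly,
\begin{align*}
R\tau=\bigg(\frac u{p_u}\frac{2p_u^{3/2}p_v^{1/2}}{(p_u+p_v)^2}&+\frac v{p_v}\frac{2p_u^{1/2}p_v^{3/2}}{(p_u+p_v)^2}\bigg)\\
&\times\Big(1+2\int_0^\infty e^{-ts_u}e^{-ts_v}dt\Big).
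\end{align*}
The first factor has norm at most $\sqrt2$, because $\abs{u}\leq p_u$. Applying \eqref{eq:fact} under the integral gives \eqref{eq:Rtau}.
\end{proof}
\end{lemma}

This already yields a model for all sizes.

\begin{lemma}\label{lem:free}
For all $m,n$, we have $\rho_{m,n}(g_1)\geq1/10$.
\begin{proof}
For $\eps=1$, we have $s_u\geq1$, so $\norm{R\tau}_\circ\leq2\sqrt2$. For fixed $c$, the kernels $\frac12(\tau(u,c)+\tau(v,c))$ and $\frac12(1-\tau(u,c)\tau(v,c))$ have norm at most $1$. Therefore,
\begin{align*}
\norm{RJQ_c}_\circ\leq\frac{1+2\sqrt2}{1-1/\sqrt3}<10.
\end{align*}
By \eqref{eq:slice}, $\norm{U''}_*\leq10\mathcal{E}$. Together with \eqref{eq:energy}, this is \eqref{eq:crit} for $Y=1/10$.
\end{proof}
\end{lemma}

For general $\eps$, the relevant quantity is
\begin{align}
\ell=\min\{r,\ln(e/\eps)\},
\end{align}
with $\ell=r$ when $\eps=0$. The argument above would give the coefficient $2/\pi$ at best in front of $\ln\ell$. To reach $1/\pi$, we show that the logarithm involves only the entries $V_{ik}$ with $\abs{u_i}>\abs{u_k}$, which carry at most half of $\mathcal{E}$.

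\begin{lemma}\label{lem:up}
For $0\leq\eps\leq1$, we have $1/\rho_{m,n}(g_\eps)\leq\frac1\pi\ln\ell+C$.
\begin{proof}
We may assume $\eps>0$, since the case $\eps=0$ follows by a limit.

We first claim that $K_c$ has norm at most $C$ on the rows $\abs{u}\leq\abs{c}$. Since $K_{-c}(-u,-v)=-K_c(u,v)$, let $c=\eps\sinh\gamma$ with $\gamma\geq0$, so that these rows are $\abs{a}\leq\gamma$. On the columns $b\leq-\gamma$, \eqref{eq:tid} gives
\begin{align*}
\tau=-1+e^{(a-\gamma)/2}e^{(b+\gamma)/2}\sech\tfrac{a+b}2,
\end{align*}
so $\norm{K_c}_\circ\leq\norm{\tau}_\circ\leq2$ there. On the columns $b>-\gamma$, write
\begin{align*}
2K_c=\tau(u,v)\big[(1-\tau(u,c))+\tau(u,c)(1-\tau(v,c))\big].
\end{align*}
Split the first term into the strips $j\leq a+\gamma<j+1$ for $j\geq0$. On the $j$th strip, $0\leq1-\tau(u,c)\leq2e^{-j}$, and $\norm{\tau}_\circ\leq C$ by \eqref{eq:tup} with $k=2$. The sum over $j$ is bounded. The second term is treated in the same way with strips in $b+\gamma$. This proves the claim. By symmetry, it also holds for the columns $\abs{v}\leq\abs{c}$.

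Let $\chi_c(u)$ be the indicator of $\abs{u}>\abs{c}$. By Lemma~\ref{lem:RJ}, the kernels $RJ(Q_c-K_c)$ and $R(J-1)K_c$ have norm at most $C$. With the claim, we get
\begin{align*}
\norm{RJQ_c-\chi_c(u)\chi_c(v)RK_c}_\circ\leq C.
\end{align*}
Let $\Lambda$ be the norm of $R\tau$ restricted to the eigenvalues of $U$. It also bounds the norm of $RK_c$ there. By \eqref{eq:slice},
\begin{align}
\norm{U''}_*\leq\Lambda\!\!\sum_{\abs{u_i}>\abs{u_k}}\!\!\frac{V_{ik}^2}{p_i}+C\mathcal{E}\leq\Big(\frac\Lambda2+C\Big)\mathcal{E}.\label{eq:half}
\end{align}
The last step uses $V_{ik}=V_{ki}$ and $p_i\geq p_k$ for $\abs{u_i}>\abs{u_k}$.

It remains to bound $\Lambda$. There are at most $2r+1$ distinct eigenvalues, so \eqref{eq:tup} gives $\Lambda\leq\frac2\pi\ln r+C$. Alternatively, split the rows at $\abs{u}=1$. The rows $\abs{u}>1$ contribute at most $3\sqrt2$ by \eqref{eq:Rtau}. On the other rows, $\abs{a}\leq\ln(e/\eps)$, so $\lfloor a\rfloor$ takes at most $4\ln(e/\eps)$ values and \eqref{eq:tup} applies again. Hence $\Lambda\leq\frac2\pi\ln\ell+C$. Now \eqref{eq:energy} and \eqref{eq:half} give \eqref{eq:crit}.
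\end{proof}
\end{lemma}

The converse holds for every transform near $g_0$, even a nonsmooth one. Its proof uses geometrically spaced singular values, in the spirit of \cite{davies,aleksandrov,coine}.

\begin{lemma}\label{lem:low}
Let $0\leq\eps\leq1$, and let $g$ be odd with $\abs{g-g_0}\leq\eps$ on $[0,1]$. Then $1/\rho_{m,n}(g)\geq\frac1\pi\ln\ell-C$.
\begin{proof}
Let $k=\min\{r-1,\lfloor\frac1{18}\ln(1/\eps)\rfloor\}$. If $k=0$, then $\ell\leq19$ and the claim is trivial. Otherwise, $k\geq\ell/37$. Suppose that the loss is convex for all $\norm{T}\leq Y$, where $Y>0$. By padding with zeros, we may work with $(k+1)\times k$ matrices.

Let $\Delta=\diag(e^{-1},\ldots,e^{-k})$, $\bs{h}=(1,\ldots,1)^T/\sqrt k$ and
\begin{align*}
Z_t=\begin{pmatrix}\Delta\\t\bs{h}^T\end{pmatrix},\quad T=\begin{pmatrix}T_0\\0\end{pmatrix},\quad\norm{T_0}\leq Y.
\end{align*}
Put $\delta=e^{-6k}$ and $G_t=g(\delta Z_t)$. The loss $\norm{G_t-T}_F^2$ is convex and even in $t$, so it is smallest at $t=0$. Thus,
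\begin{align}
2\langle T,G_t-G_0\rangle\leq\norm{G_t}_F^2-\norm{G_0}_F^2.\label{eq:mid}
\end{align}
Take $t=e^{-2k}$, so that $\norm{Z_t}\leq1$. Since $\eps\leq\delta^3$, we have $g(z)=z/2-z^2/8+O(\delta^3)$ on $[0,\delta]$. The right side of \eqref{eq:mid} is therefore $\delta^2t^2/4+O(k\delta^3)$. Up to $O(k\delta^3)$ in nuclear norm, the top block of $G_t-G_0$ is $-\delta^2\Delta X/8$, where
\begin{align*}
X=(\Delta^2+t^2\bs{h}\bs{h}^T)^{1/2}-\Delta.
\end{align*}
We maximize over $T_0$ and divide by $\delta^2t^2/4$ to get
\begin{align}
Y\big(t^{-2}\norm{\Delta X}_*-Cke^{-2k}\big)\leq1+Cke^{-2k}.\label{eq:Y}
\end{align}

The square root is operator monotone \cite{bhatia}, so $X\succeq0$. Moreover, $\Delta X+X\Delta+X^2=t^2\bs{h}\bs{h}^T$. Taking the trace gives $\tr X\leq e^kt^2$, and taking the entries gives
\begin{align*}
(\Delta X)_{ij}=\frac12\Big(1-\tanh\frac{i-j}2\Big)\Big(\frac{t^2}k-(X^2)_{ij}\Big).
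\end{align*}
The part containing $X^2$ has nuclear norm at most
\begin{align*}
\sqrt k\norm{X^2}_F\leq\sqrt k(\tr X)^2\leq\sqrt ke^{2k}t^4\leq t^2.
\end{align*}
By \eqref{eq:tlow}, we obtain $t^{-2}\norm{\Delta X}_*\geq\frac1\pi\ln k-C$. Since $ke^{-2k}\ln k$ is bounded, \eqref{eq:Y} gives $1/Y\geq\frac1\pi\ln k-C$. The claim follows from $k\geq\ell/37$.
\end{proof}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $m,n\geq1$ and $0\leq\eps\leq1$, with $r=\min\{m,n\}$ and $\ell=\min\{r,\ln(e/\eps)\}$.
\begin{enumerate}
\item If $r=1$, then $\rho_{m,n}(g_\eps)=1$. If $r\geq2$, then $\rho_{m,n}(g_0)<1$.
\item For all $\alpha,Y>0$, the loss $\norm{10Yg_1(\alpha Z)-T}_F^2$ is convex in $Z\in\R^{m\times n}$ whenever $\norm{T}\leq Y$.
\item The target radius of $g_\eps$ satisfies
\begin{align*}
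\Big|\frac1{\rho_{m,n}(g_\eps)}-\frac1\pi\ln\ell\Big|\leq C.
\end{align*}
\item Every odd $g$ with $\abs{g-g_0}\leq\eps$ on $[0,1]$ satisfies
\begin{align*}
\frac1{\rho_{m,n}(g)}\geq\frac1{\rho_{m,n}(g_\eps)}-C.
\end{align*}
\end{enumerate}
\begin{proof}
The second claim follows from Lemma~\ref{lem:free} and Proposition~\ref{prop:w}. The third and fourth follow from Lemmas~\ref{lem:up} and~\ref{lem:low}, since $\abs{g_\eps-g_0}\leq\eps$ by \eqref{eq:close}. The case $r=1$ of the first claim is Lemma~\ref{lem:vec}.

For $r\geq2$, a $2\times2$ example suffices. Formula \eqref{eq:U2} remains valid for $\eps=0$ at invertible $U$, where $g_0$ is smooth. Every symmetric $V$ occurs, because \eqref{eq:alg} gives $H_{ij}=D_{ij}V_{ij}$. For $\delta>0$, take
\begin{align*}
U=\delta\begin{pmatrix}3&0\\0&-1\end{pmatrix},\quad V=\begin{pmatrix}3&1\\1&0\end{pmatrix}.
\end{align*}
Then $\tau_{11}=1$, $\tau_{12}=1/2$ and $\tau_{22}=-1$. As $\delta\to0$, we have $D_{ij}\to2$ and
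\begin{align*}
U''\to-\frac18\begin{pmatrix}79&21\\21&1\end{pmatrix}.
\end{align*}
This limit has nuclear norm $\sqrt{1962}/4$, while the right side of \eqref{eq:crit} tends to $11$. Hence $\rho_{m,n}(g_0)\leq44/\sqrt{1962}<1$.
\end{proof}
\end{theorem}

\end{document}
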